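# The Oracle Complexity of Split Equilibrium Problems under Quadratic, Generalized Linear and Polynomial Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two pseudomonotone equilibrium problems on bounded subsets of Hilbert spaces, linked by a known nonlinear transformation and accessed through separating cuts. We ask how many oracle calls are needed to find a point at which both cuts have depth at most $\varepsilon$. For quadratic transformations, and for generalized linear transformations with nonzero curvature at the origin, we determine this number up to a polynomial and a constant rescaling of $\varepsilon$, independently of the dimensions. It is governed by the singular values of the Hessians of the scalar components of the transformation, taken one at a time. The upper bound comes from a randomized projection algorithm that adds Gaussian noise along directions of negative curvature. For a polynomial transformation of any degree, the complexity is polynomial in $1/\varepsilon$ if and only if these Hessians have bounded rank.

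*2020 Mathematics Subject Classification.* 47J25; 65K10; 68Q25; 90C26; 90C33.

*Keywords.* Pseudomonotone equilibrium problem, Split problem, Nonlinear transformation, Oracle complexity, Singular values.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $\mathbb B$ be the closed unit ball of $H_1$. For a closed convex set $C$ and a bifunction $g\colon C\times C\to\mathbb R$, put
$$PME(C,g)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}.$$

**Definition 1.1.** The bifunction $g$ is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$.

Given $\phi\colon\mathbb B\to H_2$ and closed convex sets $C\subset\mathbb B$ and $Q\supset\phi(C)$, the split equilibrium problem is to find $u$ with
$$u\in PME(C,g_1)\quad\text{and}\quad\phi(u)\in PME(Q,g_2).\tag{1}$$
For linear $\phi$, projection methods for this problem are well developed [4, 5, 6].

Yao and Postolache [19] treat a nonlinear, strongly monotone $\phi$ that maps $C$ onto itself; see also [18]. They seek $u$ with $\phi(u)\in PME(C,g)$ and
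$$\langle f(u),\phi(x)-\phi(u)\rangle\ge0\quad\forall x\in C,$$
where $f$ is inverse strongly $\phi$-monotone. Under these assumptions the substitution $y=\phi(u)$ removes the nonlinearity, because $f\circ\phi^{-1}$ is inverse strongly monotone. If the first problem is instead monotone in the original variable, one arrives at (1), whose solution set need not be convex. Methods for the nonlinear split feasibility problem find stationary points or local minimizers of a proximity function [9, 17], or assume that this function is convex [11].

Our question is how much the nonlinearity of $\phi$ costs when the problem has to be solved globally.

**Definition 1.2.** A *cut oracle* for a set $S$ assigns to a point $x$ a number $d(x)\ge0$ and a vector $\xi(x)$ with $\|\xi(x)\|\le1$ such that
$$\langle\xi(x),s-x\rangle\le-d(x)\quad\forall s\in S.$$
Let $(d_1,\xi_1)$ and $(d_2,\xi_2)$ be cut oracles for $S_1\subset\mathbb B$ and $S_2\subset H_2$. A point $x\in\mathbb B$ is an *$\varepsilon$-solution* if $d_1(x)\le\varepsilon$ and $d_2(\phi(x))\le\varepsilon$.

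We denote by $N_\phi(\varepsilon)$ the least $n$ for which some randomized method, knowing $\phi$ and making at most $n$ oracle calls, finds an $\varepsilon$-solution with probability at least $1/2$ whenever $S_1\cap\phi^{-1}(S_2)\ne\emptyset$.

A Lipschitz pseudomonotone bifunction yields a cut oracle for its solution set (Lemma 2.3). For a closed convex set $S$, the *projection oracle* has $d(x)=\operatorname{dist}(x,S)$ and $d(x)\xi(x)=x-proj_Sx$. One call to it is one evaluation of the inverse strongly monotone operator $I-proj_S$. Our upper bounds hold for all cut oracles, and our lower bounds use only projection oracles.

Write $h_\eta=\langle\eta,\phi(\cdot)\rangle$. Suppose that $\phi$ is quadratic and $\|\phi'\|\le1$ on $\mathbb B$. Let $A_\eta$ be the Hessian of $h_\eta$, with singular values $\sigma_j(A_\eta)$, and put
$$\mathcal E(\varepsilon)=\sup_{\|\eta\|\le1}\sum_{j\ge1}\log_+\frac{\sigma_j(A_\eta)}{\varepsilon}.\tag{2}$$
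Our main result, Theorem 3.8, states that for $0<\varepsilon\le1$,
$$\frac\varepsilon6\,e^{\mathcal E(32\varepsilon)/4}-1\ \le\ N_\phi(\varepsilon)\ \le\ \frac{2\cdot10^6}{\varepsilon^2}\,e^{20\,\mathcal E(\varepsilon/5000)}.$$
In particular, the problem is only polynomially harder than its hardest scalar component, although different components may be curved in unrelated directions. The theorem also covers maps $x\mapsto(\psi(\langle u_i,x\rangle))_i$ with $\psi''(0)\ne0$. For polynomial maps of any degree, Theorem 3.11 shows that the growth exponent of $N_\phi$ lies between $r/4-1$ and $r+2$, where $r$ is the largest rank of a scalar Hessian. We know of no earlier matching bounds for nonlinear split problems.

The closest earlier results concern different problems. Basu and Oertel [3] bound the cost of oracle-based convex minimization over a known nonconvex set in $\mathbb R^n$ by means of centerpoints and Helly numbers. The large singular values of a *single* matrix control the algorithms of [1, 2, 16] and Eldan's log-determinant bound for mean-field approximation [7]. Here a whole linear space of matrices must be controlled at once.

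Several ideas are borrowed. Propositions 3.3 and 3.4 are a quantitative form of Flanders' maximal rank argument [8]. The noise is suggested by the Gaussian tilts of [7], and the use of many short random runs by Schöning [15]. The lower bound hides a small cap, in the manner of [13].

## 2. Preliminaries

For a bounded operator $X$, let
$$\sigma_j(X)=\inf\{\|X-F\|:\operatorname{rank}F<j\},\qquad\Phi(X)=\sum_{j\ge1}\log_+\sigma_j(X).$$
Recall that $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$, and that multiplication by a contraction does not increase $\sigma_j$. If $\sigma_j(X)>1$ for exactly $k$ indices, then the spectrum of $(X^*X)^{1/2}$ above $1$ consists of $k$ eigenvalues.

**Lemma 2.1** ([12]). *Matrices $Y,Z$ of the same size satisfy $\sum_j|\sigma_j(Y)-\sigma_j(Z)|\le\|Y-Z\|_1$, where $\|\cdot\|_1$ is the trace norm. Hence $|\Phi(Y)-\Phi(Z)|\le\|Y-Z\|_1$.*

**Lemma 2.2.** *Let $A$ be bounded and self-adjoint. Consider both signs and all finite-dimensional subspaces $E$ on which the compression $\pm A_E$ is positive definite. The supremum of $\log\det(\pm A_E)$ is at least $\Phi(A)/2$. Here the determinant on $\{0\}$ equals $1$.*

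*Proof.* If the spectral subspace of $A$ or $-A$ for some interval $(1+c,\infty)$, $c>0$, is infinite-dimensional, the supremum is infinite. Otherwise the spectrum outside $[-1,1]$ consists of eigenvalues, and those of one sign contribute at least half of $\Phi(A)$. Take spans of finitely many of their eigenvectors. □

The next lemma is the usual extragradient cut [14], used also in Steps 2–4 of the algorithm in [19].

**Lemma 2.3.** *Let $C$ be closed and convex with diameter at most $2$. Let $g$ be pseudomonotone, zero on the diagonal, $1$-Lipschitz in each variable and convex in the second. Put $\operatorname{gap}(x)=-\min_{y\in C}g(x,y)$. One convex minimization and one subgradient give a cut for $PME(C,g)$ at $x\in C$ with $d(x)\ge\operatorname{gap}(x)^2/8$.*

*Proof.* Let $\rho=\operatorname{gap}(x)\in[0,2]$ be attained at $t$. Put $\alpha=\rho/4$ and $w=x+\alpha(t-x)$. Then $g(w,t)\le-\rho+2\alpha=-\rho/2$. Since
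$$0=g(w,w)\le(1-\alpha)g(w,x)+\alpha g(w,t),$$
we have $d:=g(w,x)\ge\rho^2/8$. Choose a subgradient $\xi$ of $g(w,\cdot)$ at $x$ with $\|\xi\|\le1$. For $s\in PME(C,g)$, pseudomonotonicity gives $0\ge g(w,s)\ge d+\langle\xi,s-x\rangle$. □

The last two lemmas are needed only for Theorem 3.11.

**Lemma 2.4** ([10]). *If the Hessian of a smooth function $h$ has constant rank on an open subset of $\mathbb R^n$, then for each point $x$ of that set, $\nabla h$ is constant on a neighborhood of $x$ in $x+\ker D^2h(x)$.*

**Lemma 2.5** ([20, Chapter 5]). *A bounded semialgebraic set of dimension at most $r$ contains a $\rho$-net of at most $c\rho^{-r}$ points for all $0<\rho\le1$, with $c$ depending on the set. This applies to the image of a bounded smooth semialgebraic map whose derivative has rank at most $r$ everywhere.*

## 3. Main results

We first give the algorithm and bound its cost, and then prove the lower bound. Assume the following.

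**(C1)** $C\subset\mathbb B$ is a known closed convex set containing $S_1$. Cut oracles for $S_1$ and $S_2$ are available on $C$ and $\phi(C)$, and there is a point $x^*\in S_1\cap\phi^{-1}(S_2)$.

**(C2)** $\phi$ is differentiable and $\|\phi'\|\le1$ on $\mathbb B$.

**(C3)** There is a linear map $\theta\mapsto A_\theta$ from a real Hilbert space $H_3$ to the self-adjoint operators on $H_1$, with $\|A_\theta\|\le\|\theta\|$. For each $x\in\mathbb B$ and $\|\eta\|\le1$ we are given $\theta=\theta(x,\eta)$ with $\|\theta\|\le1$ and
$$h_\eta(y)\ge h_\eta(x)+\langle\phi'(x)^*\eta,y-x\rangle+\tfrac12\langle A_\theta(y-x),y-x\rangle\quad\forall y\in\mathbb B.$$

All oracles and selections are taken measurable, and $\mathcal E$ is defined by (2) for the family $(A_\theta)$. Two classes of maps satisfy (C2) and (C3).

* **Quadratic maps:** polynomials of degree at most two with $\|\phi'\|\le1$ on $\mathbb B$. Take $A_\eta=D^2h_\eta$ and $\theta(x,\eta)=\eta$. The norm bound follows from $2A_\eta x=(\phi'(x)-\phi'(-x))^*\eta$.
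* **Generalized linear maps:** $\phi(x)=(\psi((Ux)_i))_i\in\ell^2$, where $U\colon H_1\to\ell^2$ is linear with $\|U\|\le1$, and $\psi\in C^2[-1,1]$ satisfies $\psi(0)=0$, $|\psi'|\le1$, $|\psi''|\le1$ and $\psi''(0)\ne0$. Take $A_\theta=U^*\operatorname{diag}(\theta)U$ and $\theta(x,\eta)=(-|\eta_i|)_i$.

Fix $0<\varepsilon\le1$ and a finite number $\Lambda\ge1+4\mathcal E(\varepsilon/5000)$. Set
$$\lambda=\varepsilon/8,\qquad\delta=e^{-4}\lambda,\qquad\gamma=\varepsilon/60,\qquad T=\lceil480/\varepsilon^2\rceil.$$
For $\zeta=a+ib$ in the complexification of $H_3$, define
$$X_\zeta=(A_a+iA_b)/\delta,\qquad\Psi(\zeta)=\Phi(X_\zeta)-\Lambda\|\zeta\|^2.$$
If $\|\zeta\|\le2$, then
$$\sigma_{2j}(X_\zeta)\le\sigma_{2j-1}(X_\zeta)\le\frac4\delta\max\{\sigma_j(A_{a/2}),\sigma_j(A_{b/2})\}.$$
Let $k(\zeta)$ be the number of singular values of $X_\zeta$ above $1$. Since $\delta/(4e)>\varepsilon/5000$, we obtain
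$$k(\zeta)+\Phi(X_\zeta)\le\Phi(eX_\zeta)\le4\mathcal E(\varepsilon/5000)\le\Lambda\qquad(\|\zeta\|\le2).\tag{3}$$

For such $\zeta$, use the functional calculus to define
$$M_1=\max(I,X_\zeta^*X_\zeta),\qquad M_2=\max(I,X_\zeta X_\zeta^*),\qquad M=M_1+M_2-I.$$
The adjoint of $X_\zeta$ is its complex conjugate. Hence $M_2=\overline{M_1}$, and $M$ is a real self-adjoint operator. Moreover,
$$M\succeq M_1,M_2\succeq I,\qquad\operatorname{rank}(M-I)\le2k(\zeta),\qquad\det M\le\det M_1\det M_2=e^{4\Phi(X_\zeta)}.\tag{4}$$
Write $\|x\|_M=\|M^{1/2}x\|$, and let $proj^M$ denote projection in this norm.

**Algorithm 3.1.** Set $\zeta=0$.

*Step 1.* Compute $M$ from $\zeta$, and let $V$ be the range of $M-I$.

*Step 2.* Draw $c$ uniformly from $\{v\in V:\|v\|\le2\}$, and put $D=\{x\in C:\|x-c\|_M\le\sqrt2\}$. If $D=\emptyset$, repeat this step. Otherwise set $x_0=proj_D^Mc$ and $n=0$.

*Step 3.* Call the oracles at $x_n$ and $\phi(x_n)$. If $x_n$ is an $\varepsilon$-solution, stop. If $d_1(x_n)>\varepsilon$, set $v_n=\xi_1(x_n)$ and $K_n=0$, and go to Step 5. Otherwise set
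$$\eta_n=\xi_2(\phi(x_n)),\qquad v_n=\phi'(x_n)^*\eta_n,\qquad\theta_n=\theta(x_n,\eta_n).$$

*Step 4.* Find a complex number $t$ that maximizes $\Psi(\zeta+t\theta_n)$ over $|t|\le1$ to within $1/4$. If $\Psi(\zeta+t\theta_n)\ge\Psi(\zeta)+1/4$, replace $\zeta$ by $\zeta+t\theta_n$ and go to Step 1. Otherwise put
$$B_n=M^{-1/2}A_{\theta_n}M^{-1/2},\qquad K_n=-B_n\mathbf 1_{(-\infty,-\lambda]}(B_n).$$

*Step 5.* Draw a centered Gaussian vector $w_n$ with covariance $\gamma K_n/(2\Lambda)$, and compute
$$x_{n+1}=proj_D^M\big[x_n-\gamma M^{-1}v_n+M^{-1/2}w_n\big].$$

*Step 6.* Increase $n$ by one. Go to Step 3 if $n<T$, and to Step 2 otherwise.

**Remark 3.2.**

(i) We always have $\Psi(\zeta)\ge0$ and $\|\zeta\|\le1$. Indeed, a new value $\zeta'$ has $\|\zeta'\|\le2$ and $\Psi(\zeta')>0$, so (3) gives $\|\zeta'\|<1$. Since $\Psi(\zeta)\le\Lambda$, there are at most $4\Lambda$ updates of $\zeta$.

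(ii) By (3), the function of $t$ in Step 4 is $(\Lambda/\delta+4\Lambda)$-Lipschitz. A grid of $O(\Lambda^2/\varepsilon^2)$ points therefore suffices. The algorithm needs spectral decompositions and convex projections, but no nonconvex optimization over $H_1$ or $H_3$.

The following inequality is the key to Step 4.

**Proposition 3.3.** *Let $X,B$ be bounded operators on a complex Hilbert space, with $\Phi(eX)<\infty$. Put*
$$\widetilde B=\max(I,XX^*)^{-1/2}\,B\,\max(I,X^*X)^{-1/2}.$$
*Then, for all $m\ge1$ and $s>0$,*
$$\frac1{2\pi}\int_0^{2\pi}\Phi(X+se^{i\tau}B)\,d\tau\ \ge\ \Phi(X)+m\big(\log(s\,\sigma_m(\widetilde B))-3\big).$$

*Proof.* Split the domain and the target along the singular vectors of $X$ whose singular values exceed $1$. In these bases,
$$X=\begin{pmatrix}\Sigma&0\\0&X_{22}\end{pmatrix},\qquad\widetilde B=\begin{pmatrix}\Sigma^{-1}B_{11}\Sigma^{-1}&\Sigma^{-1}B_{12}\\B_{21}\Sigma^{-1}&B_{22}\end{pmatrix},$$
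where $\Sigma\succeq I$ is a finite diagonal matrix, $\log\det\Sigma=\Phi(X)$ and $\|X_{22}\|\le1$.

Let $0<\mu<\sigma_m(\widetilde B)$. Choose isometries $U,W$ defined on $\mathbb C^m$ with $\sigma_m(W^*\widetilde BU)\ge\mu$. Denote their blocks by $U_1,U_2$ and $W_1,W_2$. Consider the finite square matrix
$$Z(t)=\begin{pmatrix}\Sigma+tB_{11}&tB_{12}U_2-U_1\\tW_2^*B_{21}-W_1^*&tW_2^*B_{22}U_2+W_1^*\Sigma^{-1}U_1\end{pmatrix}.$$
It differs from $\operatorname{diag}(I,W_2)^*(X+tB)\operatorname{diag}(I,U_2)$ by
$$\begin{pmatrix}0&-U_1\\-W_1^*&W^*\operatorname{diag}(\Sigma^{-1},-X_{22})U\end{pmatrix}.$$
Each of these three blocks has norm at most $1$ and rank at most $m$. Lemma 2.1 gives
$$\log|\det Z(t)|\le\Phi(Z(t))\le\Phi(X+tB)+3m.\tag{5}$$

Near $t=0$ we have $(\Sigma+tB_{11})^{-1}=\Sigma^{-1}-t\Sigma^{-1}B_{11}\Sigma^{-1}+O(t^2)$. In the Schur complement of the upper left block of $Z(t)$, the constant terms cancel and the linear terms add up to $tW^*\widetilde BU$. Thus $t^{-m}\det Z(t)$ is a polynomial whose value at $0$ is $\det\Sigma\cdot\det(W^*\widetilde BU)$.

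By Jensen's formula, the mean of $\log|\det Z(t)|$ over $|t|=s$ is at least $\Phi(X)+m\log(s\mu)$. Combine this with (5), and let $\mu$ tend to $\sigma_m(\widetilde B)$. □

**Proposition 3.4.** *Whenever Step 4 does not update $\zeta$, the operator $K_n$ has finite rank, and*
$$0\preceq K_n\preceq I,\qquad-B_n\preceq K_n+\lambda I,\qquad\operatorname{tr}K_n\le\Lambda\varepsilon/2.$$

*Proof.* The operator inequalities follow from $\|B_n\|\le1$ and the definition of $K_n$.

Suppose $\sigma_m(B_n)\ge\lambda$, and put $s=\lambda/\sigma_m(B_n)\le1$. Apply Proposition 3.3 to $X=X_\zeta$ and $B=A_{\theta_n}/\delta$. By (4), $M_1^{1/2}M^{-1/2}$ and $M^{-1/2}M_2^{1/2}$ are contractions. Hence
$$s\,\sigma_m(\widetilde B)\ge s\,\sigma_m(B_n)/\delta=e^4.$$
The mean of $\|\zeta+t\theta_n\|^2$ over $|t|=s$ is at most $\|\zeta\|^2+s^2$. So the mean of $\Psi(\zeta+t\theta_n)$ is at least $\Psi(\zeta)+m-\Lambda s^2$.

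Since no update was made, $m-\Lambda s^2\le1/2\le m/2$. Therefore $m\le2\Lambda s^2$, which means that
$$m\le2\Lambda\qquad\text{and}\qquad\sigma_m(B_n)\le\lambda\sqrt{2\Lambda/m}.$$
Summing over $m\le2\Lambda$ gives $\operatorname{tr}K_n\le4\Lambda\lambda=\Lambda\varepsilon/2$. □

A *trial* consists of one draw of $c$ and the iterations that follow it. We call a trial *productive* if it finds an $\varepsilon$-solution or updates $\zeta$.

**Proposition 3.5.** *Conditionally on the past, each trial is productive with probability at least $\frac12e^{-4\Lambda}$.*

*Proof.* The ellipsoid $\{c\in V:\|c-proj_Vx^*\|_M\le1\}$ lies in the ball from which $c$ is drawn. By (3) and (4), it contains $c$ with probability
$$2^{-\dim V}(\det M)^{-1/2}\ge e^{-2k(\zeta)-2\Phi(X_\zeta)}\ge e^{-2\Lambda}.$$
Fix $c$ in this ellipsoid. Since $M=I$ on $V^\perp$, we have $\|c-x^*\|_M^2\le2$, so $x^*\in D$. Put
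$$\Delta_n=M^{1/2}(x^*-x_n),\qquad Y_n=\exp(-\Lambda\|\Delta_n\|^2).$$
Then $\|\Delta_0\|^2\le2$, and $\|\Delta_n\|^2\le8$ for all $n$.

Consider an iteration that reaches Step 5. Abbreviate $\Delta=\Delta_n$, $K=K_n$ and $v=M^{-1/2}v_n$, so that $\|v\|\le1$. We claim that
$$-2\langle v,\Delta\rangle+\langle K\Delta,\Delta\rangle\ge\varepsilon.\tag{6}$$
If $d_1(x_n)>\varepsilon$, this follows from the first cut. Otherwise the second cut and (C3) give
$$\langle v,\Delta\rangle+\tfrac12\langle B_n\Delta,\Delta\rangle\le h_{\eta_n}(x^*)-h_{\eta_n}(x_n)\le-\varepsilon.$$
By Proposition 3.4, the left side of (6) is then at least $2\varepsilon-8\lambda=\varepsilon$.

Let $a=\Delta+\gamma v$. Projection onto $D$ does not increase the $M$-distance to $x^*$, so $\|\Delta_{n+1}\|\le\|a-w_n\|$. Write $\mathbb E_n$ for expectation over $w_n$. The Gaussian integral gives
$$\mathbb E_nY_{n+1}\ge\det(I+\gamma K)^{-1/2}\exp\big(-\Lambda\langle(I+\gamma K)^{-1}a,a\rangle\big).$$
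Since $0\preceq K\preceq I$, we have $(I+\gamma K)^{-1}\preceq I-\gamma(1-\gamma)K$. Also,
$$\|a\|^2\le\|\Delta\|^2+2\gamma\langle v,\Delta\rangle+\gamma^2$$
and
$$(1-\gamma)\langle Ka,a\rangle\ge(1-\gamma)\big(\langle K\Delta,\Delta\rangle-6\gamma\big)\ge\langle K\Delta,\Delta\rangle-14\gamma.$$
Together with (6) and Proposition 3.4, these estimates yield
$$\log\frac{\mathbb E_nY_{n+1}}{Y_n}\ge-\frac\gamma2\operatorname{tr}K+\Lambda\gamma(\varepsilon-15\gamma)\ge\frac{\Lambda\gamma\varepsilon}2=\frac{\Lambda\varepsilon^2}{120}.$$

Put $q=\exp(\Lambda\varepsilon^2/120)$. Let $\nu$ be the index at which the trial stops or updates $\zeta$, with $\nu=T$ if neither happens. Then $q^{-\min(n,\nu)}Y_{\min(n,\nu)}$ is a submartingale. Since $Y_n\le1$,
$$e^{-2\Lambda}\le Y_0\le\mathbb P(\nu<T)+q^{-T}\le\mathbb P(\nu<T)+e^{-4\Lambda}.$$
Hence $\mathbb P(\nu<T)\ge\frac12e^{-2\Lambda}$. Multiplying by the probability of the event fixed at the start proves the claim. □

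**Theorem 3.6.** *Under (C1)–(C3), Algorithm 3.1 almost surely stops at an $\varepsilon$-solution. The expected number of oracle calls is at most $4000\,\varepsilon^{-2}e^{5\Lambda}$.*

*In particular, suppose that (1) has a solution and that both bifunctions satisfy the assumptions of Lemma 2.3. With $\varepsilon=\rho^2/8$ and $0<\rho\le1$, the algorithm finds a point at which both equilibrium gaps are at most $\rho$.*

*Proof.* By Remark 3.2(i), there are at most $4\Lambda+1\le2e^\Lambda$ productive trials. By Proposition 3.5, the expected number of trials is at most $4e^{5\Lambda}$. Each trial makes at most $2T\le962\,\varepsilon^{-2}$ calls. The last assertion follows from Lemma 2.3. □

We turn to the lower bound.

**Proposition 3.7.** *Assume (C2), and let $\|\eta\|=1$ and $0<\varepsilon\le1$. Let $E$ be a finite-dimensional subspace, and let $S=z+\rho(\mathbb B\cap E)\subset\mathbb B$. Suppose that $A$ is positive definite on $E$ and that $h_\eta(x)-\frac12\langle A(x-z),x-z\rangle$ is convex on $S$. Then*
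$$N_\phi(\varepsilon)+1\ge\frac\varepsilon6\,\det\Big(\frac{\rho^2A}{32\varepsilon}\Big)^{1/2}.$$
*This remains true if only projection oracles are admitted.*

*Proof.* Write $h=h_\eta$ and $J=\det(\rho^2A/(32\varepsilon))^{1/2}$. Choose a maximal subset of $S$ whose distinct points satisfy $\langle A(x-y),x-y\rangle\ge32\varepsilon$. By comparison of volumes, it has at least $J$ points.

The range of $h$ on $\mathbb B$ has length at most $2$. So there are $m\ge\varepsilon J/3$ of these points, say $z_1,\dots,z_m$, whose values lie in one interval $[b,b+\varepsilon]$. We show that $N_\phi(\varepsilon)+1\ge m/2$, and may assume $m\ge2$.

The set $P_0=\{x\in S:h(x)\le b-3\varepsilon\}$ is compact and convex. It contains the midpoint of $z_i$ and $z_j$ for $i\ne j$, because the value of $h$ there is at most $b+\varepsilon-32\varepsilon/8$. Define instance $i$ by
$$S_1=P_i:=\operatorname{conv}(P_0\cup\{z_i\}),\qquad S_2=\{y:\langle\eta,y\rangle\ge b\},$$
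with projection oracles. This instance has the solution $z_i$.

Say that $x$ *detects* $i$ if $proj_{P_i}x\ne proj_{P_0}x$. With $p=proj_{P_0}x$, this requires $\langle x-p,z_i-p\rangle>0$. Since the midpoints lie in $P_0$, each $x$ detects at most one index.

An $\varepsilon$-solution $x$ of instance $i$ detects $i$. Indeed, $h(x)\ge b-\varepsilon$, and therefore
$$\operatorname{dist}(x,P_0)\ge2\varepsilon>\operatorname{dist}(x,P_i).$$

Take a method that makes at most $n$ calls, fix its random seed, and run it with the oracles of $P_0$ and $S_2$. Its queries and its output detect at most $n+1$ indices. On every other instance the run is identical and fails. Averaging over the seed and over $i$ gives $1/2\le(n+1)/m$. □

**Theorem 3.8.** *Let $\phi$ be a quadratic or generalized linear map, as defined above. There is $\kappa\in(0,1]$ such that, for all $0<\varepsilon\le1$,*
$$\frac\varepsilon6\exp\Big(\frac14\,\mathcal E(32\varepsilon/\kappa)\Big)-1\ \le\ N_\phi(\varepsilon)\ \le\ \frac{2\cdot10^6}{\varepsilon^2}\exp\big(20\,\mathcal E(\varepsilon/5000)\big).$$
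*For quadratic maps $\kappa=1$. For generalized linear maps $\kappa$ depends only on $\psi$. Infinite values are allowed.*

*Proof.* If $\mathcal E(\varepsilon/5000)$ is finite, apply Theorem 3.6 with $C=\mathbb B$ and $\Lambda=1+4\mathcal E(\varepsilon/5000)$. Markov's inequality gives the upper bound.

For the lower bound, take a unit vector $\eta$ and a finite-dimensional subspace $E$ on which $\pm A_\eta$ is positive definite. If $\phi$ is quadratic, apply Proposition 3.7 to $\pm\eta$, with $z=0$, $\rho=1$ and $A=\pm(A_\eta)_E$.

If $\phi$ is generalized linear, choose $\rho,\mu\in(0,1]$ with $|\psi''|\ge\mu$ on $[-\rho,\rho]$, and put $\kappa=\mu\rho^2$. Let $\eta'=\operatorname{sign}\psi''(0)\,(|\eta_i|)_i$. On $\rho\mathbb B$, the Hessian of $h_{\eta'}$ dominates
$$\mu\,U^*\operatorname{diag}(|\eta_i|)U\succeq\pm\mu A_\eta.$$
Apply Proposition 3.7 to $\eta'$, with $z=0$ and $A=\pm\mu(A_\eta)_E$.

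In both cases,
$$N_\phi(\varepsilon)+1\ge\frac\varepsilon6\det\Big(\pm\frac{\kappa(A_\eta)_E}{32\varepsilon}\Big)^{1/2}.$$
Take the supremum over $E$, the sign and $\eta$, using Lemma 2.2. □

**Corollary 3.9.** *Let $\phi$ be as in Theorem 3.8, and put $s_j=\sup_{\|\eta\|\le1}\sigma_j(A_\eta)$. Let $\alpha>0$.*

*(i) If $s_j\asymp j^{-\alpha}$, then $\log N_\phi(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$.*

*(ii) If $\log(1/s_j)\asymp j^\alpha$ as $j\to\infty$, then $\log N_\phi(\varepsilon)\asymp(\log(1/\varepsilon))^{1+1/\alpha}$ as $\varepsilon\to0$.*

*(iii) There is an absolute constant $c_0$ such that, for every quadratic $\phi$ and $0<\varepsilon\le1$,*
$$N_\phi(\varepsilon)\le\Big[\frac{c_0}\varepsilon\Big(1+\sup_{\|\eta\|=1}N_{h_\eta}(\varepsilon/c_0)\Big)\Big]^{82}.$$

*Proof.* Parts (i) and (ii) follow from Theorem 3.8 and
$$\sup_j\,j\log_+(s_j/\varepsilon)\le\mathcal E(\varepsilon)\le\sum_j\log_+(s_j/\varepsilon).$$
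For (iii), apply the lower bound to each scalar transformation $h_\eta$ at accuracy $\varepsilon/160000$. Then insert the resulting estimate of $\mathcal E(\varepsilon/5000)$ into the upper bound for $\phi$. □

**Example 3.10.** On the unit ball of $\ell^2$, let $\phi(x)=(x_i/2+x_i^2/8)_i$. This map is strongly monotone and weakly continuous. Here $A_\eta=\frac14\operatorname{diag}(\eta)$ and $s_j=1/(4\sqrt j)$. Hence
$$N_\phi(\varepsilon)=\exp(\Theta(\varepsilon^{-2})).$$
The compressions of the $A_\eta$ to any subspace of finite codimension still have norms with supremum $1/4$. So the curvature cannot be removed by searching a grid in a fixed finite-dimensional subspace. The noise in Step 5 handles the curvature that remains.

Finally, we identify the polynomial transformations that have polynomial complexity.

**Theorem 3.11.** *Let $\phi\colon H_1\to H_2$ be a continuous polynomial of any degree satisfying (C2), and put*
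$$r=\sup\{\operatorname{rank}D^2h_\eta(x):x\in H_1,\ \eta\in H_2\}.$$
*Then $N_\phi(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $r<\infty$. In that case there are $c_1,c_2>0$, depending on $\phi$, such that*
$$c_1\varepsilon^{1-r/4}-1\le N_\phi(\varepsilon)\le c_2\varepsilon^{-r-2}\qquad(0<\varepsilon\le1).$$

*Proof.* Let $r'\le r$ be a positive integer. A nonzero minor of a Hessian is a nonzero polynomial in $x$. So some $D^2h_\eta(z)$ has rank at least $r'$, with $\|\eta\|=1$ and $\|z\|<1$. After a change of sign, it is positive definite on a subspace $E$ of finite dimension at least $r'/2$. By continuity, Proposition 3.7 applies on a small ball around $z$, with $A$ a positive multiple of the identity. It gives $N_\phi(\varepsilon)+1\ge c_1\varepsilon^{1-r'/4}$. This proves the lower bound, which is trivial for $r=0$, and excludes polynomial growth when $r=\infty$.

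Now let $r<\infty$ be attained by $h=h_{\eta_0}$ at a point $z$. Write $L(x)=\ker D^2h(x)$. Let $\Omega$ be the open dense set on which $D^2h$ has rank $r$.

We first show that $h$ depends on finitely many variables. Put $E=L(z)^\perp$ and $F=proj_E\nabla h$. Near $z$, the pair $(F(x),proj_{E^\perp}x)$ is a coordinate system, and $\ker F'(x)=L(x)$ because $r$ is maximal. So $\nabla h$ is locally a function of $F$ alone. Its values near $z$ are therefore already taken on $z+E$. Since $\nabla h$ is a polynomial, they lie in a finite-dimensional subspace $V$. Thus $proj_{V^\perp}\nabla h$ vanishes near $z$, and hence everywhere. That is, $h=h\circ proj_V$.

Next we show that $\phi$ is affine on $x+L(x)$ for each $x\in\Omega$. Let $y\in\Omega$, $0\ne w\in L(y)$ and $\eta\in H_2$. The compression of $D^2h_{\eta_0+t\eta}(y)$ to $L(y)^\perp\oplus\mathbb Rw$ has zero determinant for all real $t$. The coefficient of $t$ in this determinant shows that $\langle D^2h_\eta(y)w,w\rangle=0$. By Lemma 2.4, $L(y)=L(x)$ for all $y\in x+L(x)$ near $x$. So $\phi$ is affine near $x$ in $x+L(x)$. Being a polynomial, it is affine on this whole affine subspace.

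Let $\Pi(x)$ be the orthogonal projection onto $L(x)^\perp\subset V$. On $\{x\in\Omega\cap V:\|x\|<2\}$, the map
$$x\mapsto(\Pi(x),\Pi(x)x)$$
is bounded, smooth and semialgebraic. It is locally constant along $L(x)\cap V$, so its derivative has rank at most $r$. By Lemma 2.5, its image contains a $\rho$-net of $O(\rho^{-r})$ pairs $(\Pi,b)$, for $0<\rho<1$.

Approximate $proj_Vx^*$ within $\rho$ by a point of $\Omega\cap V$. This shows that, for one pair of the net, $x^*$ belongs to
$$S=\{x\in\mathbb B:\|\Pi x-b\|\le3\rho\}.$$
The map $\phi$ is affine on $\{\Pi x=b\}$, and $\phi$ and $\phi'$ are Lipschitz on bounded sets. Taking $\rho$ to be a sufficiently small multiple of $\varepsilon$, we obtain
$$\|\phi(y)-\phi(x)-\phi'(x)(y-x)\|\le\varepsilon/2\qquad(x,y\in S).$$

For each pair with $S\ne\emptyset$, start in $S$ and perform $\lceil16/\varepsilon^2\rceil+1$ iterations
$$x_{n+1}=proj_S\big[x_n-\tfrac\varepsilon2v_n\big],$$
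with $v_n$ and the stopping test as in Step 3. For the pair with $x^*\in S$, every iteration that does not stop has $\langle v_n,x^*-x_n\rangle\le-\varepsilon/2$. It therefore lowers $\|x_n-x^*\|^2$, which is initially at most $4$, by at least $\varepsilon^2/4$. So this run finds an $\varepsilon$-solution. The total number of calls is $O(\varepsilon^{-r-2})$. □

**Remark 3.12.** We have not optimized the numerical constants. For polynomials of degree at least three, the constants in Theorem 3.11 depend on $\phi$, and we do not determine the growth of $N_\phi$ when $r=\infty$. For general smooth maps, Theorem 3.6 and Proposition 3.7 give upper and lower bounds under their respective assumptions, but these need not match.

## References

[1] S. Arora, B. Barak, D. Steurer, *Subexponential algorithms for unique games and related problems*, J. ACM, **62** (2015), Art. 42.

[2] B. Barak, P. Raghavendra, D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proc. 52nd IEEE FOCS, 2011, 472–481.

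[3] A. Basu, T. Oertel, *Centerpoints: a link between optimization and convex geometry*, SIAM J. Optim., **27** (2017), 866–889.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems, **18** (2002), 441–453.

[5] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[6] B. V. Dinh, D. X. Son, T. V. Anh, *Extragradient algorithms for split equilibrium problem and nonexpansive mapping*, arXiv:1508.04914.

[7] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields, **176** (2020), 737–755.

[8] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., **37** (1962), 10–16.

[9] A. Gibali, K.-H. Küfer, P. Süss, *Successive linear programming approach for solving the nonlinear split feasibility problem*, J. Nonlinear Convex Anal., **15** (2014), 345–353.

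[10] P. Hartman, L. Nirenberg, *On spherical image maps whose Jacobians do not change sign*, Amer. J. Math., **81** (1959), 901–920.

[11] Z. Li, D. Han, W. Zhang, *A self-adaptive projection-type method for nonlinear multiple-sets split feasibility problem*, Inverse Probl. Sci. Eng., **21** (2013), 155–170.

[12] L. Mirsky, *Symmetric gauge functions and unitarily invariant norms*, Quart. J. Math. Oxford, **11** (1960), 50–59.

[13] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] T. D. Quoc, L. D. Muu, V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57** (2008), 749–776.

[15] U. Schöning, *A probabilistic algorithm for k-SAT and constraint satisfaction problems*, Proc. 40th IEEE FOCS, 1999, 410–414.

[16] Y. Shi, X. Wu, *Epsilon-net method for optimizations over separable states*, Theoret. Comput. Sci., **598** (2015), 51–63.

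[17] J. Xu, E. C. Chi, M. Yang, K. Lange, *A majorization–minimization algorithm for split feasibility problems*, Comput. Optim. Appl., **71** (2018), 795–828.

[18] Y. Yao, Y. C. Liou, J. C. Yao, *Iterative algorithms for the split variational inequality and fixed point problems under nonlinear transformations*, J. Nonlinear Sci. Appl., **10** (2017), 843–854.

[19] Z. Yao, M. Postolache, *Algorithmic approach to the solution of pseudomonotone equilibrium problems and generalized variational inequalities*, Filomat, **36** (2022), 3969–3980.

[20] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
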